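# Discounted Thompson Sampling without Logarithmic Factors for Non-Stationary Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted Thompson Sampling (DS-TS) handles non-stationary bandits by down-weighting old rewards. For a fixed minimum gap, Qi, Wang and Zhu (2023) bound its regret by $O(\sqrt{TB_T}\log^2T)$, where $T$ is the horizon and $B_T$ the number of breakpoints. We show that the exact worst-case order is $\sqrt{TB_T}\log(T/B_T)$. Thus one logarithm can be removed from their theorem, and no choice of discount factor removes the other.

We then modify DS-TS by dividing the sampling variance by a logarithm and occasionally replaying past actions. With $K$ arms and a fixed gap, the modified algorithm has regret $O(\sqrt{KTB_T})$, which is optimal. The best earlier bounds known to us, for any algorithm, are larger by a factor of order $\sqrt{\log(T/B_T)}$ or more. The result follows from a theorem for arbitrary sequences of means. That theorem also gives a logarithm-free bound for smoothly changing rewards and the minimax rate under a variation budget.

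## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. Its regret is the expected reward lost by not always choosing the best one. In applications such as recommendation and advertising, the best arm changes over time, so old observations eventually become misleading.

There are two standard responses. Active methods test for a change and restart when they find one. Passive methods forget continuously, through a sliding window or a discount factor. Discounting needs only two numbers per arm, but its guarantees have been the weaker ones. Qi, Wang and Zhu (2023) proved that DS-TS with Gaussian priors makes $O(\sqrt{TB_T}\log^2T)$ suboptimal plays of each arm. They suggested that the logarithm separating this from the sliding-window bound is an artifact of their proof.

In this paper we determine how much of the loss is real, and then remove it. For a fixed minimum gap, the regret bounds compare as follows.

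| Algorithm | Dependence on $T$ and $B_T$ |
|---|---|
| DS-TS (Qi, Wang and Zhu, 2023) | $O(\sqrt{TB_T}\log^2T)$ |
| Sliding-window TS (Fiandri et al., 2024) | $O(\sqrt{TB_T\log T})$ |
| CUSUM-UCB (Liu et al., 2018) | $O(\sqrt{TB_T\log(T/B_T)})$ |
| DS-TS (Theorems 1 and 2) | $\Theta(\sqrt{TB_T}\log(T/B_T))$ |
| DS-TS with replay (Theorem 3, Proposition 1) | $\Theta(\sqrt{TB_T})$ |

Existing analyses of passive methods pay to identify the best arm afresh in every window, at a cost of logarithmically many plays. Our algorithm explores too little to do that. We show instead that an underestimated best arm recovers at a geometric rate.

## 2 Related Work

Among passive methods, Garivier and Moulines (2011) obtain $O(\sqrt{TB_T}\log T)$ for discounted UCB and $O(\sqrt{TB_T\log T})$ for sliding-window UCB. Raj and Kalyani (2017) introduce discounted Thompson sampling with Beta priors. Qi, Guo and Zhu (2025) extend the Gaussian analysis to sub-Gaussian rewards, again with logarithmic factors.

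The closest general result is that of Fiandri et al. (2024), who correct and extend Trovò et al. (2020). For a window $w$ and arbitrary means, they bound the suboptimal plays of each arm by the number of "unlearnable" rounds plus $O(T\log w/(w\Delta^2))$. Theorem 3 has the same form without the $\log w$.

Under a variation budget, Besbes et al. (2014) prove the lower bound $(KV_T)^{1/3}T^{2/3}$. Wei and Srivastava (2021) attain it with windows and with restarts. Their discounted algorithm loses a factor $\log T$, which they attribute to discounting. Mendelson and Tadmor (2025) prove a gap-free $T^{2/3}$ lower bound for sliding-window UCB by pairing a stationary instance with one that exploits stale estimates. Theorem 2 follows that plan with different instances and constant gaps.

Change-detection methods achieve $\sqrt{TB_T\log T}$ or $\sqrt{TB_T\log(T/B_T)}$ under detectability conditions (Liu et al., 2018; Cao et al., 2019; Besson et al., 2022). Algorithms for switching regret achieve $O(\sqrt{KTB_T\log(KT/B_T)})$ with no gap assumption (Audibert and Bubeck, 2010; see also Auer et al., 2002). At the price of further logarithms, $B_T$ need not be known (Auer et al., 2019).

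## 3 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. In round $t$ the learner plays $i_t$ and receives $X_t(i_t)\in[0,1]$. Rewards are independent across rounds, and their means $\mu_t(i)$ are fixed in advance. Let $i_t^*$ be a best arm and $\Delta_t(i)=\mu_t(i_t^*)-\mu_t(i)$. Define
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t(i_t),\qquad k_T(i)=\sum_{t=1}^T\mathbb 1\{i_t=i,\ \Delta_t(i)>0\},$$
so that $R_T\le\sum_i\mathbb E[k_T(i)]$.

The *lead* of arm $a$ is $g_t(a)=\mu_t(a)-\max_{i\ne a}\mu_t(i)$. Put $g_t=g_t(i_t^*)$ and $\Delta_T=\min_{t\le T}g_t$. Let $\|\cdot\|$ be the maximum norm. Set $v_1=1$, $v_t=\|\mu_t-\mu_{t-1}\|$ for $t\ge2$, and $V_T=\sum_{t\le T}v_t$.

**Abruptly Changing.** A breakpoint is a round with $v_t>0$, so round 1 is a breakpoint. There are $B_T$ of them, and $V_T\le B_T$. In this setting we assume $\Delta_T>0$.

**Smoothly Changing.** We use the two assumptions of Qi, Wang and Zhu (2023).

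**Assumption 1.** $v_t\le\sigma$ for all $t\ge2$.

**Assumption 2.** For each $\Delta<\Delta_0$, at most $F\Delta T^\beta$ rounds have two arms whose means differ by less than $\Delta$.

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$, and $\bar\Phi$ for the standard normal upper tail. The letter $C$ denotes absolute constants that may change from line to line.

## 4 Discounted Thompson Sampling

Fix $\gamma\in(0,1)$ and let $w=1/(1-\gamma)$. The discounted count and mean before round $t$ are
$$N_t(i)=\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{i_s=i\},\qquad \hat\mu_t(i)=\frac1{N_t(i)}\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{i_s=i\}X_s(i),$$
with $\hat\mu_t(i)=0$ until arm $i$ is first played. Note that $\sum_iN_t(i)\le w$.

> **Algorithm 1: DS-TS** (Qi, Wang and Zhu, 2023). Input: $\gamma$ and $\tau_{\max}>0$. In each round $t$:
> 1. Draw independent $\theta_t(i)\sim\mathcal N(\hat\mu_t(i),\tau_t(i)^2)$, where $\tau_t(i)=\min\{N_t(i)^{-1/2},\tau_{\max}\}$.
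> 2. Play $i_t=\arg\max_i\theta_t(i)$.

Our variant keeps the same statistics. It is convenient to write $n_t(i)=1+\gamma N_t(i)$, so that $1\le n_t(i)\le w$ and $\sum_in_t(i)\le w+K$.

> **Algorithm 2: DS-TS with replay (RDS-TS).** Input: $\gamma$. Start from $n_1(i)=1$ and $\hat\mu_1(i)=0$. In each round $t$:
> 1. Draw independent $\theta_t(i)\sim\mathcal N\!\left(\hat\mu_t(i),\dfrac{4}{n_t(i)\log(e+w/n_t(i))}\right)$ and let $j_t=\arg\max_i\theta_t(i)$.
> 2. Independently of these draws, *replay* each arm $i$ with probability $\dfrac{n_t(i)}{2(w+K)}$. With the remaining probability, which is at least $1/2$, play $j_t$. Call the played arm $i_t$.
> 3. Set $\hat\mu_{t+1}(i_t)=\hat\mu_t(i_t)+(X_t(i_t)-\hat\mu_t(i_t))/n_t(i_t)$ and keep the other means.
> 4. For every $i$, set $n_{t+1}(i)=1+\gamma\,(n_t(i)-1+\mathbb 1\{i_t=i\})$.

**Related to DS-TS.** The proof of Theorem 2 exhibits two separate losses. First, DS-TS plays a bad arm about $\log w$ times every $w$ rounds. Second, a former best arm retains a count of order $w$ and is ignored for about $w\log w$ rounds, even if it improves. The smaller variance addresses the first loss. Replay addresses the second, because it refreshes every estimate at rate about $1/w$ whatever the count.

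**Related to other methods.** The form $\log(w/n)$ is borrowed from MOSS (Audibert and Bubeck, 2010). There it widens a confidence interval, whereas here it narrows the sampling distribution. Replay is similar in spirit to mixing past posteriors (Bousquet and Warmuth, 2002).

## 5 Our Results

### 5.1 Abruptly Changing Settings

The first two theorems concern the unchanged algorithm.

**Theorem 1.** Let $\gamma\in[1/2,1)$ and $\tau_{\max}>0$. In the abruptly changing setting, DS-TS satisfies, for every arm $i$,
$$\mathbb E[k_T(i)]\le B_T\lceil w\log w\rceil+\frac{CT}{w}\left(\frac{\log w}{\Delta_T^2}+\frac{n_0}{\bar\Phi(\sqrt{n_0})}\right),\qquad n_0=\max\{1,\tau_{\max}^{-2}\}.$$

**Corollary 1.** If $T\ge4B_T$, $\tau_{\max}$ is fixed and $\gamma=1-\sqrt{B_T/T}$, then $\mathbb E[k_T(i)]=O\big(\sqrt{TB_T}\log(T/B_T)/\Delta_T^2\big)$.

**Theorem 2.** Let $K=2$ and $\tau_{\max}>0$. There are $c>0$ and $T_0$, depending only on $\tau_{\max}$, with the following property. For all $T\ge T_0$, all integers $3\le B\le T/\log^4T$ and **every** $\gamma\in(0,1)$, there is an instance with $B_T\le B$ and $\Delta_T\ge1/4$ on which DS-TS has
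$$R_T\ge c\sqrt{TB}\log(T/B).$$

**Remark 1.** Theorem 1 replaces the $\log^2w$ of Qi, Wang and Zhu (2023, Theorem 1) by $\log w$. Theorem 2 shows that, for $B\le T^\alpha$ with $\alpha<1$, DS-TS is nevertheless worse than sliding-window TS by a factor of order at least $\sqrt{\log T}$.

To state the main theorem, define the discounted variation and the set of *unclear* rounds:
$$d_t=\sum_{s\le t}\rho^{t-s}v_s,\qquad\rho=1-\frac1{32w},\qquad\mathcal U(\Delta)=\{t\le T:\ g_t<\Delta\ \text{ or }\ d_t>\Delta/8\}.$$

**Theorem 3.** For every sequence of means and every $\gamma\in(0,1)$, RDS-TS satisfies:

(a) for all $\Delta\in(0,1]$,
$$\sum_{i=1}^K\mathbb E[k_T(i)]\le C\left(|\mathcal U(\Delta)|+\frac{KT}{w\Delta^2}\right);$$

(b) with $x=\max\{\Delta_T,\sqrt{K/w}\}$,
$$R_T\le C\left(wV_T+\frac{KT}{wx}\right).$$

**Corollary 2.** In the abruptly changing setting, RDS-TS satisfies
$$\sum_i\mathbb E[k_T(i)]\le C\left(B_Tw\log\frac e{\Delta_T}+\frac{KT}{w\Delta_T^2}\right).$$
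For $\gamma=1-\sqrt{B_T/(KT)}$,
$$\sum_i\mathbb E[k_T(i)]\le\frac{C\sqrt{KTB_T}}{\Delta_T^2},\qquad R_T\le\frac{C\sqrt{KTB_T}}{\Delta_T}.$$

*Proof.* We have
$$|\mathcal U(\Delta_T)|\le\sum_t\min\{1,8d_t/\Delta_T\}\le B_T\sum_{k\ge0}\min\{1,8\rho^k/\Delta_T\}\le CB_Tw\log(e/\Delta_T).$$
Apply Theorem 3, using $V_T\le B_T$ in part (b). ∎

The order in $K$, $T$ and $B_T$ is optimal even when the gap is constant. The next proposition is the argument of Garivier and Moulines (2011), repeated over epochs.

**Proposition 1.** Let $B\ge3$ and $T\ge KB$. For every policy there is an instance with $B_T\le B$, $\Delta_T\ge1/4$ and $R_T\ge\sqrt{KTB}/C$.

### 5.2 Smoothly Changing Settings

**Corollary 3.** Suppose Assumptions 1 and 2 hold, $\Delta<\min\{\Delta_0,1\}$ and $512\sigma w\le\Delta$. Then RDS-TS satisfies
$$\sum_i\mathbb E[k_T(i)]\le C\left(F\Delta T^\beta+w\log\frac e\Delta+\frac{KT}{w\Delta^2}\right).$$
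For $\beta\in[1/2,1)$ and $w=T^{1-\beta}$, this is $O(T^\beta)$.

*Proof.* Here $d_t\le\rho^{t-1}+32\sigma w\le\rho^{t-1}+\Delta/16$. Hence $d_t>\Delta/8$ in at most $1+32w\log(16/\Delta)$ rounds. Assumption 2 bounds the number of rounds with $g_t<\Delta$. ∎

Theorem 3(b) also gives the following directly.

**Corollary 4.** With $w=K^{1/3}(T/V_T)^{2/3}$, RDS-TS has $R_T\le C(KV_T)^{1/3}T^{2/3}$.

**Remark 2.** Qi, Wang and Zhu (2023) obtain $O(T^\beta\log^2T)$ under the stronger condition that $\sigma w\log w$ is at most a constant multiple of $\Delta$. Corollary 4 matches the lower bound of Besbes et al. (2014), so a discounted method need not lose a logarithm under a variation budget.

## 6 Proofs of Upper Bounds

Lemmas stated in this section are proved in Appendix B.

### 6.1 Proof of Theorem 1

**Proof outline.** We use the decomposition of Agrawal and Goyal (2013). The saving comes from grouping the plays of the best arm by the dyadic size of its count. Within one group no union bound is needed, and the group sizes form a geometric series.

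Let $D=\lceil w\log w\rceil$ and $m=\lceil w/8\rceil\le D$. We may assume $T\ge D$.

**Definition 1.** A round $t$ is *settled* if $(t-D,t]$ contains no breakpoint. Split the horizon into consecutive intervals of length $m$, the last possibly shorter. A *block* is the set of settled rounds in one such interval.

At most $B_TD$ rounds are unsettled. There are at most $16T/w$ blocks, and the means are constant on each. For a block $J$, an arm $k$ and $n\ge1$, let
$$\zeta_n(k)=\max\big\{\sqrt{N_t(k)}\,|\hat\mu_t(k)-\mu_t(k)|:\ t\in J,\ n\le N_t(k)<2n\big\},$$
where an empty maximum is $0$.

**Lemma 1.** For $u>0$, $\mathbb P(\zeta_n(k)\ge1+u)\le2e^{-3u^2/4}$. Consequently $\mathbb E[1/\bar\Phi(\zeta_n(k))]\le C$.

Fix a block $J$ in which $i$ is suboptimal, and let $*$ be its best arm. Write $\Delta=\Delta_T$, $L=400\log w/\Delta^2$ and $y=\mu_t(*)-\Delta/2$.

**Step 1.** Call $t\in J$ *atypical* if some $k\in\{i,*\}$ has $N_t(k)\ge L$ and $|\theta_t(k)-\mu_t(k)|\ge\Delta/2$.

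If $N_t(k)\ge L$ and $|\hat\mu_t(k)-\mu_t(k)|\ge\Delta/4$, then $\zeta_n(k)\ge5\sqrt{\log w}\ge1+3\sqrt{\log w}$ for one of the at most $w$ values $n=2^rL\le w$. By Lemma 1 this has probability at most $2w^{-23/4}$.

When $N_t(k)\ge L$, the conditional probability that $|\theta_t(k)-\hat\mu_t(k)|\ge\Delta/4$ is at most $2e^{-L\Delta^2/32}=2w^{-25/2}$. So each round is atypical with probability at most $1/w$, and $J$ contains at most one atypical round in expectation.

**Step 2.** By Lemma 6 in Appendix A, arm $i$ is played at most $1+8L/7$ times in $J$ with $N_t(i)<L$. Any other play of $i$ in a round that is not atypical has $\theta_t(*)\le\theta_t(i)<y$, and this forces $N_t(*)<L$.

**Step 3.** Let $p_t=\mathbb P_t(\theta_t(*)>y)$. The samples are conditionally independent, so
$$\mathbb P_t(i_t=i,\ \theta_t(i)<y)\le\mathbb P_t\Big(\max_{k\ne*}\theta_t(k)<y\Big)\le\frac{\mathbb P_t(i_t=*)}{p_t}.$$
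The expected number of plays left over from Step 2 is therefore at most
$$\mathbb E\sum_{t\in J}\frac{\mathbb 1\{i_t=*,\ N_t(*)<L\}}{p_t}.\tag{1}$$

If $N_t(*)<n_0$, then $\tau_t(*)\ge n_0^{-1/2}$ and $p_t\ge\bar\Phi(\sqrt{n_0})$. If $n\le N_t(*)<2n$ with $n=2^rn_0$, then $\tau_t(*)=N_t(*)^{-1/2}$ and $p_t\ge\bar\Phi(\zeta_n(*))$. By Lemma 6, these groups contain at most $4n_0$ and $4n$ plays of $*$ respectively. Lemma 1 now bounds (1) by
$$\frac{4n_0}{\bar\Phi(\sqrt{n_0})}+\sum_{n=2^rn_0<L}4Cn\le\frac{4n_0}{\bar\Phi(\sqrt{n_0})}+8CL.$$
Summing over blocks and adding the unsettled rounds proves Theorem 1. ∎

### 6.2 Proof of Theorem 3

**Proof outline.** We first bound the total amount by which the winning sample overshoots its mean. We then show that a potential measuring the error and uncertainty of a fixed arm contracts at rate $1/w$, up to that overshoot. This controls the Thompson proposals $j_t$. Replays are charged to the earlier plays that they copy.

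If $w<100K$, both right-hand sides in Theorem 3 are at least $T$ for a suitable $C$. So assume $w\ge100K$, and put $\mu_{T+1}=\mu_T$. With $\pi_t(i)=\mathbb P_t(i_t=i)$, Algorithm 2 gives
$$\pi_t(i)\ge0.49\,\frac{n_t(i)}w,\qquad\pi_t(i)\ge\frac12\mathbb P_t(j_t=i).\tag{2}$$
The definition of $d_t$ gives
$$d_s+\|\mu_s-\mu_t\|\le\rho^{-(t-s)}d_t\qquad(s\le t).\tag{3}$$

**Definition 2.** The excess error, the overshoot, the potential and the shortfall are
$$\varepsilon_t(i)=\big(|\hat\mu_t(i)-\mu_t(i)|-d_t\big)_+,\qquad S_t=\mathbb E_t\big[(\theta_t(j_t)-\mu_t(j_t)-d_t)_+^2\big],$$
$$G_t(a)=\varepsilon_t(a)^2+\frac3{n_t(a)},\qquad\kappa_t(a)=(2d_t-g_t(a))_+.$$
Also let $\lambda=1-1/(8w)$ and $\Gamma=KT/w+K\log(1+w/K)$.

**Lemma 2.** For every arm $i$, whose index we suppress,
$$\mathbb E_t[\varepsilon_{t+1}^2]\le\Big(1-\frac{2\pi_t}{n_t}\Big)\varepsilon_t^2+\frac{\pi_t}{n_t^2},\qquad\mathbb E_t[\varepsilon_{t+1}^2\mid i_t=i]\le\varepsilon_t^2+\frac1{n_t^2}.$$

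**Lemma 3.** $\sum_{t\le T}\mathbb E[S_t]\le C\Gamma$.

**Lemma 4.** For every arm $a$,
$$\mathbb E_t[G_{t+1}(a)]\le\lambda G_t(a)+\frac Cw\Big(S_t+\kappa_t(a)^2+\frac1w\Big).$$

**Step 1 (one proposal).** Let $a=i_t^*$. Since $\theta_t(j_t)\ge\theta_t(a)$,
$$\Delta_t(j_t)-2d_t\le\varepsilon_t(a)+|\theta_t(a)-\hat\mu_t(a)|+(\theta_t(j_t)-\mu_t(j_t)-d_t)_+.$$
The sampling variance is at most $4/n_t(a)$, so
$$\mathbb E_t[(\Delta_t(j_t)-2d_t)_+^2]\le4G_t(a)+3S_t.$$
The arm $a$ is not random, so we may iterate Lemma 4 for this arm from $G_1(a)=3$. Define the deterministic sequence $A_1(a)=1$, $A_{s+1}(a)=\lambda A_s(a)+\kappa_s(a)^2/w$. We obtain
$$\mathbb E[(\Delta_t(j_t)-2d_t)_+^2]\le\ell_t+CA_t(i_t^*),\qquad\sum_{t\le T}\ell_t\le C\Gamma,\tag{4}$$
where
$$\ell_t=3\mathbb E[S_t]+\frac Cw\sum_{s<t}\lambda^{t-1-s}\Big(\mathbb E[S_s]+\frac1w\Big).$$
The bound on $\sum_t\ell_t$ follows from Lemma 3.

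**Step 2 (bounding $A_t$).** Suppose $a$ is optimal in round $t$. For $s<t$ we have $g_s(a)\ge-2\|\mu_s-\mu_t\|$, so (3) gives $\kappa_s(a)\le2\rho^{-(t-s)}d_t$. Using $\lambda\le\rho^4$ and $d_t\ge\rho^{t-1}$,
$$A_t(a)\le d_t^2+\frac{4d_t^2}{\lambda w}\sum_{k\ge1}\rho^{2k}\le Cd_t^2.\tag{5}$$

**Step 3 (the clear rounds).** Write $\mathcal U=\mathcal U(\Delta)$ and
$$\mathcal U'=\{t\le T:\ g_t<\Delta/2\ \text{ or }\ d_t>\Delta/4\}\subseteq\mathcal U.$$
Note that $1\in\mathcal U'$. We need two observations.

(i) On an interval disjoint from $\mathcal U'$, the best arm $a$ is unique and constant, and $\kappa_s(a)=0$. Indeed, $g_s\ge\Delta/2\ge2d_s\ge2v_s$ there. Thus $g_{s-1}(i_s^*)\ge0$, so $i_s^*$ is also optimal in round $s-1$.

(ii) If $r\in\mathcal U'$ and $r\le s\le\min\{r+w,T\}$, then $s\in\mathcal U$. Indeed, suppose $g_s\ge\Delta$. Then either $d_r>\Delta/4$, or $g_r<\Delta/2$ and hence $\|\mu_s-\mu_r\|>\Delta/4$. In both cases (3) gives $d_s>\frac{31}{32}\cdot\frac\Delta4>\Delta/8$.

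For $t\notin\mathcal U$, let $r(t)$ be the last round of $\mathcal U'$ before $t$. By (ii), the rounds $r(t),\dots,r(t)+\lfloor w\rfloor$ lie in $\mathcal U$ and precede $t$. These stretches are disjoint for distinct values of $r(t)$, so there are at most $|\mathcal U|/w$ such values. Hence
$$\sum_{t\notin\mathcal U}\lambda^{t-r(t)-1}\le8|\mathcal U|.\tag{6}$$

**Step 4 (part (a)).** Fix $t\notin\mathcal U$, and put $r=r(t)$ and $a=i_t^*$. By (i) and (5),
$$A_t(a)=\lambda^{t-r-1}A_{r+1}(a)\le C\Delta^2\lambda^{t-r-1}.$$
If $j_t\ne a$, then $\Delta_t(j_t)-2d_t\ge3\Delta/4$. So (4) and Markov's inequality give
$$\mathbb P(j_t\ne a)\le C\big(\ell_t/\Delta^2+\lambda^{t-r-1}\big).$$

Since $n_t(i)=1+\sum_{s<t}\gamma^{t-s}\mathbb 1\{i_s=i\}$, the conditional probability of replaying an arm other than $a$ is at most
$$\frac K{2w}+\frac1{2w}\sum_{s<t}\gamma^{t-s}\mathbb 1\{i_s\ne a\}\le\frac K{2w}+\frac1{2w}\sum_{s<t}\gamma^{t-s}\mathbb 1\{\Delta_s(i_s)>0\}+\frac12\gamma^{t-r}.$$
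Here we used (i) for the terms with $s>r$.

Let $k=\sum_i\mathbb E[k_T(i)]$. Summing over $t\notin\mathcal U$, and using $\gamma\le\lambda$ and (6), gives
$$k\le\frac k2+C|\mathcal U|+\frac{C\Gamma}{\Delta^2}.$$

It remains to absorb the logarithm in $\Gamma$. Part (a) is trivial if $|\mathcal U|=T$ or if $z:=w\Delta^2/K<1$. Otherwise, $d_t\ge\rho^{t-1}$ implies $|\mathcal U|\ge w\log(8/\Delta)$. By concavity of the logarithm,
$$\frac K{\Delta^2}\log\Big(1+\frac wK\Big)=\frac wz\log\Big(1+\frac z{\Delta^2}\Big)\le w\log(1+\Delta^{-2})\le2|\mathcal U|.$$
This proves (a).

**Step 5 (part (b)).** Let $Y=\Delta_t(j_t)$. By (4) and (5), $\|Y\|_2\le Cd_t+\sqrt{\ell_t}$. Treating the cases $d_t\ge\sqrt{\ell_t}$ and $d_t<\sqrt{\ell_t}$ separately,
$$\mathbb E[Y\mathbb 1\{Y\ge x\}]\le\min\{\|Y\|_2,\ \|Y\|_2^2/x\}\le C(d_t+\ell_t/x).$$
Also $Y\mathbb 1\{Y<x\}\le K/(wx)$. Indeed, the left side vanishes if $x=\Delta_T$, and otherwise $x=K/(wx)$.

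By (3), $\Delta_t(i_s)\le\Delta_s(i_s)+2\rho^{-(t-s)}d_t$. Since $\gamma/\rho\le1-1/(2w)$, the conditional expected regret from replay in round $t$ is at most
$$\frac K{2w}+\frac1{2w}\sum_{s<t}\gamma^{t-s}\Delta_s(i_s)+2d_t.$$
Summing over $t$ and using $x\le1$ gives
$$R_T\le\frac{R_T}2+C\sum_td_t+\frac{C\Gamma}x.$$
Finally, $\sum_td_t\le32wV_T$ and $K\log(1+w/K)/x\le\sqrt{Kw}/x\le w\le wV_T$. This proves (b). ∎

## 7 Proofs of Lower Bounds

All rewards in this section are deterministic.

### 7.1 Proof of Theorem 2

Constants here may depend on $\tau_{\max}$. Put $R^\circ=\sqrt{TB}\log(T/B)$, and note that $R^\circ\le T/\log T$. Since both estimates lie in $[0,1]$,
$$\mathbb P_t(i_t=k)\ge\bar\Phi(1/\tau_t(k))\qquad(k=1,2).\tag{7}$$
Call a play *misranked* if the estimate of the played arm is at least $1/8$ below that of the other arm.

**Lemma 5.** For $K=2$, the expected number of misranked plays of DS-TS in any $h\ge2$ consecutive rounds is at most $C(1+h/w)\log h$.

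**Step 1 (short memory: $w\le\sqrt{T/B}$).** Use the constant means $(1,0)$, and let $w_0$ be a large constant. If $w<w_0$, both counts are bounded and (7) gives linear regret.

Otherwise let $L=\frac12\log w\ge\tau_{\max}^{-2}$. When $N_t(2)\le L$, arm 2 is played with probability at least $\bar\Phi(\sqrt L)\ge w^{-1/2}$. Since $\sum_tN_t(2)\le wk_T(2)$, at most $wk_T(2)/L$ rounds have $N_t(2)>L$. Thus $R_T\ge w^{-1/2}(T-wR_T/L)$, which gives
$$R_T\ge\frac{T\log w}{4w}\ge\frac{R^\circ}8.$$

From now on $w>\sqrt{T/B}\ge\log^2T$, so $w$ is large, and $o(1)$ refers to $w\to\infty$. Put $h=\lceil\frac14w\log w\rceil$. Then $\gamma^h=(1+o(1))w^{-1/4}$ and $\gamma^h\le w^{-1/4}$.

**Step 2 (long memory: $14h\le T$).** A *cycle* consists of three phases:

| Phase | Length | Means |
|---|---|---|
| I | $12h$ | $(1/4,\ 0)$ |
| II | $h$ | $(1/4,\ 1/2)$ |
| III | $h$ | $(1,\ 1/2)$ |

We show that a cycle costs at least $h/4$ in expectation, whatever happened before it.

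First, with probability $1-o(1)$, both counts are at least $1/2$ in all rounds of the cycle after the first $h$. Indeed, let $m=\lceil w/8\rceil$. If $N_t(k)<1/2$, then in each of the preceding $m$ rounds arm $k$ had count below 1 and was not played. By (7) this has probability at most $(1-\bar\Phi(\sqrt{n_0}))^m$, and a union bound applies. We work on this event.

In the last $4h$ rounds of phase I, observations from before the cycle have weight at most $w\gamma^{8h}\le1/w$. The estimates are then within $2/w$ of $(1/4,0)$, so every play of arm 2 is misranked. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ there are at most $\log^3w$ such plays. In that case phase I ends with $N(2)\le1+\log^3w$ and $N(1)\ge w/2$.

Throughout phase III, the observations of arm 2 from before phase II have weight at most $\gamma^h(1+\log^3w)=o(1)$. Hence $\hat\mu_t(2)=1/2-o(1)$.

The count of arm 1 remains at least $\gamma^{2h}w/2\ge\sqrt w/4$. Until arm 1 has been played $w^{1/4}$ times in phase III, we therefore have $\hat\mu_t(1)\le1/4+o(1)$, and all those plays are misranked. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ arm 1 is played at most $\log^3w$ times in phase III. The cycle thus costs at least $(1-o(1))h/2\ge h/4$.

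Run $\min\{\lfloor B/3\rfloor,\lfloor T/(14h)\rfloor\}$ cycles and then keep the means fixed. This gives $R_T\ge c\min\{Bw\log w,T\}\ge c'R^\circ$.

**Step 3 (very long memory: $14h>T$).** Now $T\le4w\log w$, so $h'=\lfloor\min\{w/8,T/2\}\rfloor\ge cT/\log T$. Use means $(1,1/2)$ for $h'$ rounds and $(0,1/2)$ afterwards.

By (7), the expected wait for the first play of arm 1 is bounded. After that play, every play of arm 2 in the first phase is misranked. By Lemma 5, with probability $1-o(1)$ arm 1 is played at least $h'/2$ times in that phase.

During the next $\lfloor h'/8\rfloor$ rounds those rewards have weight at least $\gamma^{2h'}h'/2\ge3h'/8$. Hence $\hat\mu_t(1)\ge3/4$, while $\hat\mu_t(2)\le1/2$. Plays of arm 2 are still misranked, so Lemma 5 gives $R_T\ge ch'\ge c'R^\circ$. ∎

### 7.2 Proof of Proposition 1

Take $M=\lfloor(B-1)/2\rfloor\ge B/4$ epochs of length $L=\lfloor T/M\rfloor\ge K$. Each contains $\lfloor L/h\rfloor$ disjoint pieces of length $h=\lfloor\sqrt{KL}\rfloor$. Start with mean $1/2$ for arm 1 and $1/4$ for the others, and process the epochs in order.

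If the expected number of plays of arms other than 1 in the current epoch is at least $h/8$, leave the epoch unchanged. It then costs at least $h/32$.

Otherwise, among the at least $h/4$ pairs consisting of an arm other than 1 and a piece, some pair has at most $1/2$ expected plays. With probability at least $1/2$, that arm is not played in that piece. Raise its mean to $3/4$ on the piece. The probability of this event is unchanged, so the epoch costs at least $h/8$.

Later modifications do not affect earlier epochs. The final instance has at most $1+2M\le B$ breakpoints and regret at least $Mh/32\ge\sqrt{KTB}/C$. ∎

## 8 Discussion

For a fixed gap, DS-TS has worst-case regret of exact order $\sqrt{TB_T}\log(T/B_T)$. With a smaller variance and replay, the same discounted statistics give the optimal order $\sqrt{KTB_T}$.

Several limitations remain. Corollary 2 depends on the gap, so the gap-free bounds of Section 2 are better when $\Delta_T$ is below about $1/\sqrt{\log T}$. The discount factor is tuned using $T$ and $B_T$. Theorem 3 bounds the sum over arms, whereas Theorem 1 bounds each arm separately. The absolute constants are large and unoptimized, and we make no empirical claims. Beta priors are not treated.

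## Appendix A. Facts and Lemmas

**Fact 1 (Gaussian tails).** For $u>0$,
$$\frac{1}{\sqrt{2\pi}}\frac u{1+u^2}e^{-u^2/2}\le\bar\Phi(u)\le e^{-u^2/2}.$$

**Fact 2 (maximal Hoeffding inequality).** Let $M_t$ be a martingale started at zero. Suppose its $s$-th increment lies, conditionally on the past, in an interval of predictable length $c_s$, and let $W_t$ be the sum of the $c_s^2$ over the increments of $M_t$. For $u,W>0$,
$$\mathbb P(\exists t:\ |M_t|\ge u,\ W_t\le W)\le2e^{-2u^2/W}.$$
This is Ville's inequality applied to the supermartingales $\exp(\pm aM_t-a^2W_t/8)$ with $a=4u/W$.

The next lemma is a form of the counting lemma of Garivier and Moulines (2011).

**Lemma 6.** In any $m=\lceil w/8\rceil$ consecutive rounds, an arm $k$ is played at most $1+8L/7$ times with $N_t(k)<L$.

*Proof.* At the last such play, each earlier one has weight at least $\gamma^{m-1}\ge7/8$ in the count. ∎

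## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

Suppress the arm $k$, and let
$$Z_t=\sum_{s<t}\gamma^{t-1-s}\mathbb 1\{i_s=k\}(X_s(k)-\mu_s(k)).$$
For a settled round $t$, observations whose mean differs from $\mu_t$ have total weight at most $w\gamma^D\le1$. Hence, when $N_t\ge1$,
$$\sqrt{N_t}\,|\hat\mu_t-\mu_t|\le1+|Z_t|/\sqrt{N_t}.$$

Let $t_1=\max J$. The process $M_t=\gamma^{t_1-t}Z_t$, $t\le t_1$, satisfies Fact 2 once the chosen arm is included in the conditioning. It has
$$W_t=\sum_{s<t}\gamma^{2(t_1-1-s)}\mathbb 1\{i_s=k\}\le N_t.$$
On $J$ we have $\gamma^{t_1-t}\ge7/8$. So $\zeta_n\ge1+u$ implies that $|M_t|\ge\frac78u\sqrt n$ and $W_t\le2n$ for some $t$. This has probability at most $2e^{-49u^2/64}\le2e^{-3u^2/4}$.

For the second claim, Fact 1 gives $1/\bar\Phi(\zeta)\le C\exp(\frac58(\zeta-1)_+^2)$ for $\zeta\ge0$. Since $5/8<3/4$, the tail bound shows that the expectation is at most an absolute constant. ∎

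### B.2 Proof of Lemma 2

Write $\hat\mu_t-\mu_t=p+z$, where $p$ is the point of $[-d_t,d_t]$ nearest to $\hat\mu_t-\mu_t$. Then $|z|=\varepsilon_t$ and $pz\ge0$.

Let $\eta=1-\rho$ and $\xi=\hat\mu_{t+1}-\hat\mu_t$. Since $d_{t+1}=\rho d_t+v_{t+1}$ and $|\rho p|\le\rho d_t$,
$$\varepsilon_{t+1}\le|z+\eta p+\xi|.$$

Take $\alpha=\pi_t/n_t$ for the first claim. For the second, condition on $i_t=i$ and take $\alpha=1/n_t$. In both cases $\xi$ has conditional mean $-\alpha(z+p)$ and second moment at most $\alpha/n_t$. Also $\alpha\ge\eta$, by (2) or by $n_t\le w$. The conditional mean of $(z+\eta p+\xi)^2$ is therefore at most
$$(1-2\alpha)z^2+2pz(\eta-\alpha-\alpha\eta)+\eta p^2(\eta-2\alpha)+\frac\alpha{n_t}\le(1-2\alpha)z^2+\frac\alpha{n_t}.$$
Both claims follow. ∎

### B.3 Proof of Lemma 3

Let $u_t=\sum_i\pi_t(i)/n_t(i)$ and $Q_t=\sum_i\pi_t(i)\varepsilon_t(i)^2$.

**Step 1.** Since $n_{t+1}(i)\ge\gamma(n_t(i)+\mathbb 1\{i_t=i\})$,
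$$\log n_{t+1}(i)-\log n_t(i)\ge-\frac2w+\frac{\mathbb 1\{i_t=i\}}{2n_t(i)}.$$
Sum over $t$ and $i$. Jensen's inequality gives $\sum_i\log n_{T+1}(i)\le K\log(1+w/K)$, so $\sum_t\mathbb E[u_t]\le4\Gamma$.

**Step 2.** Since $n_{t+1}(i)\le n_t(i)+\mathbb 1\{i_t=i\}$, Lemma 2 gives, for each arm,
$$\mathbb E_t[n_{t+1}\varepsilon_{t+1}^2]\le n_t\mathbb E_t[\varepsilon_{t+1}^2]+\pi_t\mathbb E_t[\varepsilon_{t+1}^2\mid i_t=i]\le n_t\varepsilon_t^2-\pi_t\varepsilon_t^2+\frac{2\pi_t}{n_t}.$$
As $\varepsilon_1=0$, telescoping yields $\sum_t\mathbb E[Q_t]\le2\sum_t\mathbb E[u_t]$.

**Step 3.** Write $\theta_t(i)=\hat\mu_t(i)+2Z_i/\sqrt{n_t(i)\Lambda_i}$, where $Z_i$ is standard normal and $\Lambda_i=\log(e+w/n_t(i))\ge1$. We use
$$(Z_i^2-4\Lambda_i)_+\le4e^{Z_i^2/4-\Lambda_i},\qquad\mathbb E[e^{Z_i^2/4}]=\sqrt2,\qquad e^{-\Lambda_i}\le n_t(i)/w.$$
Together with (2), these give
$$\mathbb E_t[Z_i^2\mathbb 1\{j_t=i\}]\le4\Lambda_i\mathbb P_t(j_t=i)+4\sqrt2\,\frac{n_t(i)}w\le20\Lambda_i\pi_t(i).$$
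On $\{j_t=i\}$, the quantity squared in $S_t$ is at most $\varepsilon_t(i)+2|Z_i|/\sqrt{n_t(i)\Lambda_i}$. Therefore $S_t\le4Q_t+160u_t$, and Steps 1 and 2 finish the proof. ∎

### B.4 Proof of Lemma 4

Write $n,\pi,\varepsilon,\kappa$ for the values at arm $a$ and round $t$. Let $\bar n=1+\gamma(n-1)\in[\gamma n,n]$. Then
$$\mathbb E_t\Big[\frac1{n_{t+1}(a)}\Big]=\frac1{\bar n}-\frac{\pi\gamma}{\bar n(\bar n+\gamma)}\le\frac1{\gamma n}-\frac{\gamma}{1+\gamma}\cdot\frac\pi{n^2}.$$
As $w\ge200$, we have $3/\gamma\le3+3.1/w$ and $3\gamma/(1+\gamma)\ge1.4$. Combining this with Lemma 2,
$$\Xi:=w\big(\mathbb E_t[G_{t+1}(a)]-\lambda G_t(a)\big)\le\frac{3.5}n+\frac{\varepsilon^2}8-\frac{w\pi}n\Big(2\varepsilon^2+\frac{0.4}n\Big).$$

If $\pi\ge10n/w$, then $\Xi\le0$. In all cases, (2) gives $\Xi\le0.85\,(4/n-\varepsilon^2)$. It therefore suffices to prove
$$\frac1n\le C\Big(S_t+\kappa^2+\frac1w\Big)\qquad\text{when }\ \varepsilon<\frac2{\sqrt n}\ \text{ and }\ \pi<\frac{10n}w.\tag{8}$$

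Because $(5/4)^2/2<1$, Fact 1 provides an absolute constant $C_0\ge80$ such that
$$\bar\Phi\Big(\tfrac54\sqrt{\log(e+u)}\Big)\ge\frac{40}u\qquad\text{for all }u\ge C_0.$$
If $w/n<C_0$, then (8) is immediate. So assume $w/n\ge C_0$, and set
$$y=\mu_t(a)-d_t+\frac1{2\sqrt n},\qquad M=\max_{i\ne a}\theta_t(i).$$

Since $y-\hat\mu_t(a)<5/(2\sqrt n)$, the choice of $C_0$ gives $\mathbb P_t(\theta_t(a)>y)\ge40n/w$. By (2) and independence of the samples,
$$\frac{20n}w>2\pi\ge\mathbb P_t(j_t=a)\ge\frac{40n}w\,\mathbb P_t(M\le y).$$
Hence $\mathbb P_t(M>y)>1/2$ and $\mathbb P_t(j_t=a)\le1/4$.

So with conditional probability at least $1/4$, we have both $j_t\ne a$ and $\theta_t(j_t)>y$. On that event,
$$\theta_t(j_t)-\mu_t(j_t)-d_t>g_t(a)-2d_t+\frac1{2\sqrt n}\ge\frac1{2\sqrt n}-\kappa.$$
It follows that $1/(2\sqrt n)\le\kappa+2\sqrt{S_t}$. Thus $1/n\le8\kappa^2+32S_t$, which proves (8). ∎

### B.5 Proof of Lemma 5

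Let $L=256\log h$. If both counts are at least $L$, the difference of the two samples has variance at most $2/L$. A misranked play then has conditional probability at most $e^{-L/256}=1/h$.

In any round, the arm with the lower estimate is played with probability at most $1/2$, and hence no more often than the other arm. The conditional probability of a misranked play is therefore at most
$$\frac1h+\sum_{k=1}^2\mathbb 1\{N_t(k)<L\}\,\mathbb P_t(i_t=k).$$
Summing over the $h$ rounds and applying Lemma 6 gives at most $1+2(1+8h/w)(1+8L/7)$. ∎
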